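# LOWER CONDITION NUMBER BOUNDS AND THE ORDERING PROBLEM FOR TWO MODIFIED INCOMPLETE FACTORIZATION STRATEGIES ON FIVE-POINT GRIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Notay's Strategies no 3 and 4 for modified incomplete factorization call for an ordering with $(E-F)x\le Ax$, at least approximately. He left open whether such an ordering exists. We study five-point problems whose coefficients are piecewise constant on a rectangular partition of the square. For every ordering, test vector and fill pattern of bounded range, both strategies are shown to satisfy $\kappa\ge c\min(h^{-2},h^{-1}\nu_{\min}^{-1/2})$. For isotropic coefficients and no fill-in, a finite test on the partition decides whether the ordering exists on fine meshes. The best condition number obtainable from the two strategies has order $h^{-1}$ if it does, and $h^{-3/2}$ if it does not. For a particular anisotropic problem, $h^{-3/2}$ remains optimal with any fill-in of bounded range, and even complete fill-in leaves $\kappa\ge c/h$.

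**Key words.** Preconditioning, modified incomplete factorization, orderings, lower bounds

**1. Introduction.** Let a discrete elliptic system

$$Au=b \tag{1.1}$$

be solved by conjugate gradients with the preconditioner $B=(P-E)P^{-1}(P-F)$. Here $P$ is diagonal, $F$ is strictly upper triangular and $E=F^t$. The usual measure of the quality of $B$ is the ratio $\kappa=\nu_{\max}/\nu_{\min}$ of the extreme eigenvalues of $B^{-1}A$. For many problems, modified incomplete factorizations reduce it from $O(h^{-2})$ to $O(h^{-1})$ [1, 2, 9, 11].

Building on [3, 15], Notay [18] formulated two rules for choosing $P$, his Strategies no 3 and 4, for arbitrary fill patterns. Both control $\nu_{\max}$ by enforcing at least

$$2Px\ge (A+E+F)x \tag{1.2}$$

for a positive test vector $x$. To keep $\nu_{\min}$ near 1, he recommends an ordering which satisfies

$$(E-F)x\le Ax \tag{1.3}$$

or a weakened form of it. The strategies perform badly on some of his examples. He remarks that reordering seems feasible for these examples, and that in general no procedure is known, nor whether a suitable ordering exists.

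Work on orderings has produced experiments [8] and upper bounds under sufficient conditions [4, 12, 14]. The evidence for lower bounds known to us concerns prescribed orderings, through Fourier analysis [7, 13] or numerical optimization of the factor [10]. The lower bounds below hold for all orderings, all test vectors and all nonnegative perturbations compatible with (1.2).

Section 3 relates the two ends of the spectrum. It implies that, on the five-point problems of Section 2, no ordering and no fixed level of fill gives $\kappa=o(h^{-1})$ under (1.2). Section 4 answers Notay's question for the isotropic problems of this class without fill-in, and finds the optimal order of $\kappa$ for each of them. Section 5 gives an obstruction which no fill-in removes. Section 6 shows that, without fill-in, reordering repairs the first test problem of [18] but cannot repair the second.

**General terminology and notation.** Inequalities between vectors are componentwise. We write $e=(1\ldots1)^t$, $D=diag(A)$, $p_i=p_{ii}$, $U=P-F$ and $N=1/h$. The norm $\|\cdot\|$ is Euclidean. As in [18], $\ell$ is the maximal length of an increasing path in the graph of $A$. The letters $c,C$ denote positive constants which may depend on the continuous problem and on the range $r$ defined below. They never depend on $h$, the ordering, $x$, the fill pattern or the pivots. The mesh size is always taken sufficiently small.

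**2. Problems and factorizations.** Finitely many horizontal and vertical lines cut the unit square into rectangular *cells*. We consider

$$-\partial_1(a_1\partial_1u)-\partial_2(a_2\partial_2u)=f, \tag{2.1}$$

where $a_1,a_2$ are positive constants on each cell. Every cell side on the boundary carries a Dirichlet or a Neumann condition, and at least one is Dirichlet. The problem is *isotropic* if $a_1=a_2=a$.

We use box integration on a uniform mesh containing the cutting lines. The weight of a horizontal (vertical) mesh edge is thus the mean of $a_1$ ($a_2$) over the two adjacent mesh squares, with the value 0 outside the domain. The form $z^tAz$ is the weighted sum of $(z_i-z_j)^2$ over the edges, with $z=0$ at Dirichlet nodes. Hence $A$ is an irreducible Stieltjes matrix with $Ae\ge0$.

Choose an ordering, a vector $x>0$ with $Ax\ge0$, and numbers $\beta_{ij}\in\{0,1\}$. The factorizations of [18] are given by

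$$f_{ij}=-a_{ij}+\beta_{ij}\sum_{k<i}\frac{f_{ki}f_{kj}}{p_k}\quad(i<j),\qquad p_i\ge p_i^{(0)}, \tag{2.2}$$

where $p_i^{(0)}$ is the pivot which would make $(Bx)_i=(Ax)_i$, that is,

$$p_i^{(0)}x_i=(Ax)_i+(Fx)_i+\sum_{k<i}\frac{f_{ki}}{p_k}(Ux)_k. \tag{2.3}$$

We call the factorization *admissible* if it satisfies (1.2). Strategy no 3 is the admissible choice

$$p_i=\max\big(p_i^{(0)},\ (2-1/\lambda)^{-1}((A+E+F)x)_i/x_i\big),\qquad\lambda>\tfrac12,$$

and Strategy no 4 is the case $\lambda=\infty$. We use two results of [18, Corollary 2 and Property 3]:

(N1) Strategy no 3 gives $\nu_{\max}\le\lambda$.

(N2) Under (1.3), Strategy no 4 gives $1\le\nu_{\min}\le\nu_{\max}\le\ell+2$.

The factorization has *range* $r$ if $f_{ij}=0$ whenever $i$ and $j$ are at distance greater than $r$ in the graph of $A$. Fill-in of level $k$ has range $k+1$. Range 1 means that there is no fill-in, so that $A=D-E-F$. We denote by $\kappa_r^*$ the infimum of $\kappa$ over all orderings and all admissible factorizations of range $r$.

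Every admissible factorization has the following properties:

(1) $offdiag(B-A)\ge0$;

(2) $b_{ii}\ge p_i\ge a_{ii}/2$, and hence $\nu_{\min}\le2$;

(3) $U+U^t-A$ is nonnegative definite;

(4) if the range is $r$, then $|a_{ij}|\le f_{ij}\le C$ for $i<j$.

Indeed, $b_{ij}-a_{ij}=(1-\beta_{ij})\sum_kf_{ki}f_{kj}/p_k$ for $i<j$, which gives (1). The matrix $G=A+E+F$ is nonnegative with diagonal $D$, so (1.2) gives (2). The symmetric matrix $U+U^t-A=2P-G$ has nonpositive offdiagonal entries and maps $x$ to a nonnegative vector, which gives (3).

Finally, (2.3) yields $Ux\ge0$ by induction, and (1) yields $p_i^{(0)}\le a_{ii}$. Thus $(Fx)_i\le a_{ii}x_i$. Since $Ax\ge0$ bounds the ratio of neighbouring entries of $x$, (4) follows.

**3. A lower bound for all orderings.** The idea is that (1.2) makes $F$ a nearly conserved flow wherever the row sums of $U$ are small. A function oscillating across the streamlines of this flow then produces a large eigenvalue. That function is constructed in the Appendix.

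THEOREM 1. *For a problem (2.1), every admissible factorization of range $r$ satisfies*

$$\kappa\ \ge\ c\,\min\big(h^{-2},\ h^{-1}\nu_{\min}^{-1/2}\big). \tag{3.1}$$

*Proof.* Put $s=Ue$ and $R=N\sqrt{\nu_{\min}}\le\sqrt2N$. Fix a square $Q$ of at least $cN\times cN$ nodes, lying in one cell at distance at least $cN$ from its sides. Take a cutoff $z$ with $z^tAz\le C$ which equals 1 within distance $r$ of $Q$. Since $z^tBz=\sum_i(Uz)_i^2/p_i$,

$$\sum_{i\in Q}s_i^2/p_i\le C/\nu_{\min}. \tag{3.2}$$

Let $R_0$ be a large constant, and suppose first that $R\le R_0$. If $\nu_{\max}$ exceeds a small constant, then $\kappa=\nu_{\max}N^2/R^2\ge cN^2$. Otherwise, the inequalities $a_{ii}/\nu_{\max}\le b_{ii}\le p_i+C$ and $s_i\ge p_i-C$ give $s_i\ge p_i/2\ge c/\nu_{\max}$. Then (3.2) again gives $\kappa\ge cN^2$. It remains to prove $\nu_{\max}\ge cR$ when $R>R_0$.

*Step 1: removal of $x$.* For $i\ne j$ set $\theta_{ij}=(x_j-x_i)/\max(x_i,x_j)$. These numbers are antisymmetric, lie in $(-1,1)$, and satisfy

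$$x_j/x_i\ge1+\theta_{ij}+(\theta_{ij}^+)^2,\qquad\theta^+=\max(\theta,0).$$

With $G=(g_{ij})$ as above, define

$$f'_{ij}=f_{ij}-g_{ij}\theta_{ij}\ \ (i<j),\qquad \sigma_i=\sum_{j>i}f'_{ij}-\sum_{j<i}f'_{ji},\qquad q_i=\sum_{j\ne i}g_{ij}(\theta_{ij}^+)^2.$$

Then $|a_{ij}|\le f'_{ij}\le2f_{ij}$ and $\sigma_i=((F-E)e)_i-\sum_{j\ne i}g_{ij}\theta_{ij}$. On $Q$ we have $Ae=0$, so (1.2) gives

$$2p_i\ge((E+F)e)_i+\sum_{j\ne i}g_{ij}\theta_{ij}+q_i.$$

Equivalently,

$$\sigma_i+2s_i\ge q_i\ge0\qquad(i\in Q). \tag{3.3}$$

*Step 2: choice of a square.* Let $\varepsilon$ be the constant of Lemma 1 in the Appendix. Fix a large integer $m$, and let $L=\lfloor c'R\rfloor$ with $c'$ small in terms of $m$. By (3.2), some square $Q'\subset Q$ of side $mL$ has $\sum_{Q'}s_i^2/p_i\le C(mc')^2$. Since $p_i\le|s_i|+C$, a small $c'$ ensures

$$\sum_{Q'}s_i^2\le1. \tag{3.4}$$

In particular $\sum_{Q'}|s_i|\le mL$. Only entries joining $Q'$ to its complement contribute to $\sum_{Q'}\sigma_i$, so this sum is $O(mL)$. Now (3.3) gives $\sum_{Q'}(|\sigma_i|+q_i)\le CmL$, with $C$ independent of $m$. If $m\ge C/\varepsilon$, one of the $m^2$ subsquares of side $L$, say $K$, satisfies

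$$\sum_K(|\sigma_i|+q_i)\le\varepsilon L. \tag{3.5}$$

*Step 3: a test vector.* Apply Lemma 1 to $F'=(f'_{ij})$ and $K$, and let $w,\mathcal L,\mathcal E$ be as there. Put $V=U+diag(|s_i|)$. Then

$$(Vw)_i=(\mathcal Lw)_i+(s_i+|s_i|)w_i+\sum_{j>i}g_{ij}\theta_{ij}(w_i-w_j).$$

By Cauchy–Schwarz, (3.4), (3.5) and $\mathcal E(w)\le CL$, the last two terms have $\ell^1$-norm $O(L)$. So part (b) of the lemma also holds with $V$ in place of $\mathcal L$.

Let $T=\delta L$ with $\delta>0$ a small constant, and set

$$\tilde w=(I+TV)^{-1}w,\qquad v=w-\tilde w=TV\tilde w.$$

Since $V$ is an M-matrix with $Ve\ge0$, we have $\|\tilde w\|_\infty\le1$ and $\|v\|_\infty\le2$. Multiply the identity $v/T+Vv=Vw$ by $v^*$ and take real parts. By (3),

$$\|v\|^2/T+c\,\mathcal E(v)\le C\big(\sqrt{L\mathcal E(v)}+L\big).$$

Hence $\|v\|^2\le C\delta L^2$.

Let $z=\varphi_3\tilde w$, where $\varphi_3$ is the cutoff of the Appendix. It equals 1 on the support of $w$, so $\|z-w\|\le\|v\|$. For $\delta$ small, part (c) of the lemma gives $z^*Az\ge cL$. On the other hand,

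$$(Vz)_i=\varphi_3(i)\,v_i/T+\sum_jf_{ij}\big(\varphi_3(i)-\varphi_3(j)\big)\tilde w_j$$

is $O(1/L)$ on $K$ and zero elsewhere. Together with (3.4) this gives $\|Uz\|\le C$, and so $z^*Bz\le C$ by (2). Therefore $\nu_{\max}\ge cL\ge cR$. □

COROLLARY 1. *For every problem (2.1) and every $r$, $\kappa_r^*\ge ch^{-1}$. An admissible factorization of range $r$ with $\nu_{\min}\le Ch$ has $\kappa\ge ch^{-3/2}$.*

The second order is always attainable. The proof adapts the classical balancing argument for SSOR [2].

PROPERTY 1. *For every problem (2.1), Strategy no 3 with the lexicographic ordering, $x=e$, no fill-in and $\lambda=h^{-1/2}$ gives $\kappa\le Ch^{-3/2}$.*

*Proof.* Here $s=Ue$ satisfies $0\le s_i\le p_i\le a_{ii}$. Let $d_i$ be the number of mesh steps from $i$ to the nearest cell side. For $d_i\ge2$ we have $(Ee)_i=(Fe)_i=a_{ii}/2$, so $\tau_i=2s_i/a_{ii}\le1$. For $d_i\ge3$, (2.3) gives

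$$\tau_i\le\max\Big(\frac1{2\lambda-1},\ \max_k\frac{\tau_k}{1+\tau_k}\Big),$$

where $k$ runs over the two earlier neighbours of $i$. By induction on $i$, $\tau_i\le\max((2\lambda-1)^{-1},(d_i-1)^{-1})$ whenever $d_i\ge2$. As $(Uz)_i=s_iz_i+\sum_jf_{ij}(z_i-z_j)$, it follows that

$$z^tBz\le Cz^tAz+C\lambda^{-2}\|z\|^2+C\sum_i(1+d_i)^{-2}z_i^2.$$

The discrete Friedrichs and trace inequalities bound $\|z\|^2$ by $CN^2z^tAz$, and the sum of $z_i^2$ over any mesh line by $CNz^tAz$. The nodes with a given value of $d_i$ lie on a bounded number of lines. Hence $1/\nu_{\min}\le C(N^2\lambda^{-2}+N)$, and (N1) completes the proof. □

**4. The ordering problem without fill-in.** Without fill-in, (1.3) reads $2Ex\le Dx$. For a prescribed $x$, it can be decided by the argument used for smallest-last orderings [16] and for cohesive sets [17].

PROPERTY 2. *Let $A$ be a Stieltjes matrix and $x>0$. An ordering with $2Ex\le Dx$ exists if and only if there is no nonempty set $S$ of nodes with*

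$$\sum_{j\in S,\ j\ne i}|a_{ij}|x_j>\tfrac12a_{ii}x_i\qquad\text{for all }i\in S. \tag{4.1}$$

*Proof.* The last node of such a set violates the condition. If there is no such set, let $S$ be the set of nodes not yet numbered. Give the largest free number to a node of $S$ which fails (4.1), and repeat. □

With a queue of eligible nodes, this procedure takes linear time. The next property shows that sets of type (4.1) for the vector $e$ damage the spectrum whichever $x$ is used in the factorization. Call a nonempty set $S$ a *trap of margin* $\delta>0$ if

$$\sum_{j\in S,\ j\ne i}|a_{ij}|\ge(\tfrac12+\delta)a_{ii}\qquad\text{for all }i\in S.$$

PROPERTY 3. *Suppose that a problem (2.1) has at least $cN$ traps of a fixed margin $\delta$. Suppose that they lie at least $cN$ mesh steps from the Dirichlet boundary, and that no node belongs to more than four of them. Then every admissible factorization without fill-in has $\nu_{\min}\le Ch$.*

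*Proof.* Take a cutoff $0\le z\le e$ with $z^tAz\le C$ which equals 1 on the traps. The last node $i$ of a trap satisfies

$$(Ee)_i\ge(\tfrac12+\delta)a_{ii}. \tag{4.2}$$

Hence $(Fe)_i\le(\frac12-\delta)a_{ii}\le(1-2\delta)p_i$, and $(Uz)_i^2/p_i\ge4\delta^2p_i\ge2\delta^2a_{ii}$. There are at least $cN/4$ such nodes, so $z^tBz\ge cN$. □

Now let the problem be isotropic, and let $\mathcal S$ be a nonempty set of cells. A side of a cell $Z\in\mathcal S$ is *sealed* if it is a Neumann side, is shared with another cell of $\mathcal S$, or is shared with a cell whose coefficient is strictly smaller than that of $Z$. We call $\mathcal S$ *blocking* if each of its cells has two opposite sealed sides. This notion does not involve $h$.

THEOREM 2. *Consider an isotropic problem (2.1) with $n_c$ cells, and factorizations without fill-in.*

*(i) If there is no blocking set, Algorithm 1 below produces an ordering which satisfies (1.3) with $x=e$. Strategy no 4 then gives $\kappa\le2n_c/h+2$, whatever the size of the jumps. Moreover,*

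$$ch^{-1}\le\kappa_1^*\le Ch^{-1}.$$

*(ii) If there is a blocking set, every admissible factorization has $\nu_{\min}\le Ch$. For small $h$, no ordering satisfies (1.3) for any $x>0$ with $Ax\ge0$. Moreover,*

$$ch^{-3/2}\le\kappa_1^*\le Ch^{-3/2}.$$

ALGORITHM 1. *While untreated cells remain, let $\mathcal S$ consist of those among them with the largest coefficient. Choose $Z\in\mathcal S$ with two adjacent unsealed sides. Sweep the closure of $Z$ row by row, starting from the common corner of these sides and traversing all rows in the same direction. Give each unnumbered unknown the largest free number. Mark $Z$ as treated.*

*Proof of Theorem 2.* (i) Since $\mathcal S$ is not blocking, one of its cells has an unsealed side in each opposite pair. So $Z$ exists. By symmetry, assume that its left and bottom sides are unsealed. Each of them is either Dirichlet, or shared with a cell outside $\mathcal S$ whose coefficient is at least that of $Z$. Such a cell has already been treated. Hence no unnumbered unknown lies on these two sides.

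Let $i$ be numbered during this sweep. Its left and lower neighbours are Dirichlet nodes or have larger numbers. Denote the coefficients of the four mesh squares around $i$ by compass directions. Then

$$2(Ee)_i\le a_{NW}+a_{SE}+2a_{NE},\qquad a_{ii}=a_{NW}+a_{SE}+a_{NE}+a_{SW}.$$

The south-west square lies in $Z$. The north-east square does not lie in a treated cell, since otherwise $i$ would have been numbered earlier. Thus $a_{NE}\le a_{SW}$, which proves (1.3).

An increasing path moves monotonically in both coordinates among the nodes of one sweep, so it contains at most $2N$ of them. Hence $\ell\le2n_cN$. The bounds follow from (N2) and Corollary 1.

(ii) Let $\mathcal S$ be blocking, and let $4\alpha$ be the smallest side length of a cell. For each integer $m\in[\alpha N,2\alpha N]$ we build a set $S_m$. In every cell of $\mathcal S$, count mesh lines from the lower left corner, and take the four nodes in rows $m,m+1$ and columns $m,m+1$. Join this block to each sealed side by a straight strip two nodes wide, including the two nodes on that side. Let $S_m$ be the union of these blocks and strips.

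Each block has two opposite strips. A node of $S_m$ interior to a cell therefore has at least three of its four equally weighted neighbours in $S_m$.

Next consider a node of $S_m$ on a sealed side of $Z\in\mathcal S$. Let $a$ be the coefficient of $Z$ and $a'$ the coefficient across the side, with $a'=0$ on the boundary. Then $a_{ii}/2=a+a'$, and the weight joining the node to $S_m$ is at least $a+(a+a')/2$. This exceeds $a_{ii}/2$ if $a'<a$. Otherwise the other cell belongs to $\mathcal S$. Its strip then meets the same two nodes, and the weight is $\frac34a_{ii}$.

So the $S_m$ are traps of a fixed margin. They lie at least $\alpha N$ steps from the Dirichlet boundary, and each node belongs to at most four of them. Property 3 gives $\nu_{\min}\le Ch$, which by (N2) excludes (1.3) for small $h$. The bounds on $\kappa_1^*$ follow from Corollary 1 and Property 1. □

In case (ii), the weakened condition (5.3) of [18] also fails for $x=e$. Combined with condition (5.1) there, it tolerates violations of (1.3) of size $O(h)a_{ii}$ only. By (4.2), every ordering has at least $c/h$ violations of size at least $2\delta a_{ii}$.

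**5. Arbitrary fill-in.** Fill-in can give new successors to the last node of a trap, so Property 3 does not carry over. The following argument uses only (1) and (2), and places no restriction on the pattern.

THEOREM 3. *Let $A$ be a positive definite Stieltjes matrix with $c_0\le a_{ii}\le C_0$, and let $B$ be any admissible factorization of $A$. Suppose that there are $m\ge1$ vectors $w$ with disjoint supports, each satisfying*

$$0\le w\le e,\qquad\|w\|^2\le C_0,\qquad w_i=1,\qquad w^tAw\le(\tfrac12-\delta)a_{ii}, \tag{5.1}$$

*where $\delta>0$ and $i$ is the last node of the support of $w$. Let $z\ge0$ satisfy $z_j=1$ and $(Az)_j=0$ on these supports. Then*

$$\min(\kappa,\ 1/\nu_{\min})\ \ge\ c\,m/z^tAz,$$

*where $c$ depends only on $c_0,C_0,\delta$.*

*Proof.* Put $y=(B-A)z$, which equals $Bz$ on the supports. By (1), $z\ge0$ and $2v_jv_k\le v_j^2+v_k^2$, every real $v$ carried by the supports satisfies

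$$v^t(B-A)v\le\sum_jy_jv_j^2. \tag{5.2}$$

In particular $a_{jj}+y_j\ge b_{jj}\ge a_{jj}/\nu_{\max}$ there.

For each $w$ we have $(Uw)_i=p_i$, so $w^tBw\ge p_i\ge a_{ii}/2$. By (5.1) and (5.2), $\sum_jy_jw_j^2\ge\delta c_0$. Let $W_j=\sum_ww_j^2\le1$ and $X=y^tW=z^tBW$. Then $X\ge\delta c_0m$, and consequently

$$cm/\nu_{\max}\le\sum_j(a_{jj}+y_j)W_j\le X+Cm\le CX.$$

Since $W\ge0$, we have $W^tAW\le W^tDW$. So (5.2) also gives

$$W^tBW\le\sum_j(a_{jj}+y_j)W_j^2\le CX.$$

By Cauchy–Schwarz,

$$z^tBz\ge X^2/W^tBW\ge cX\ge cm\max(1,1/\nu_{\max}).$$

The result follows from $z^tBz\le z^tAz/\nu_{\min}$. □

COROLLARY 2. *Let $a_1>7$ and $a_2=1$ be constant on the square, with Neumann conditions on the vertical sides and Dirichlet conditions on the horizontal sides. Every admissible factorization, even with complete fill-in, has $\nu_{\min}\le Ch$ and $\kappa\ge c/h$. For every fixed $r$,*

$$ch^{-3/2}\le\kappa_r^*\le Ch^{-3/2}.$$

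*Proof.* Take a mesh row in the middle third of the square, and let $i$ be its last node in the ordering. Put $w=(2/3)^k$ at the nodes of this row at distance $k$ from $i$, and $w=0$ on the other rows.

Assign the vertical weights at each node in equal parts to the adjacent intervals of the row. The part of the row on either side of $i$ then contributes to $w^tAw$ at most

$$\Big(\frac{a_1}9+1+\frac49\Big)\sum_{k\ge0}\Big(\frac49\Big)^k=\frac{a_1+13}5.$$

If it is nonempty, it contributes $a_1+1$ to $a_{ii}$. For $a_1>7$ the ratio is less than $\frac12$, so (5.1) holds. Apply Theorem 3 with $m\ge cN$ and a cutoff $z$ satisfying $z^tAz\le C$. Corollary 1 and Property 1 give the last assertion. □

**6. Examples.** In the first three examples there is no fill-in.

*Problem 1 of [18].* There are four cells, each with two adjacent Dirichlet sides. No set is blocking, so Theorem 2(i) gives $\kappa\le8/h+2$ for every value of the jump. Notay's expectation is correct here.

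*Problem 2 of [18].* With box integration, its nonuniform mesh is equivalent to a uniform one with cutting lines at $\frac14$ and $\frac34$. The central cell has $a_1=a_2=100$, and its left and right neighbours have $a_1=2$, $a_2=\frac12$. Two consecutive interior rows of the central cell, with their end nodes, form a trap. Indeed, an end node has weight $150.25$ in this set, out of $a_{ii}=202.5$.

Property 3, Corollary 1 and Property 1 show that $\kappa_1^*$ has exact order $h^{-3/2}$. Thus no ordering, test vector or parameter gives Strategy no 3 or 4 the order $h^{-1}$ on this problem.

*Other blocking sets.* For isotropic problems, an interior rectangle whose coefficient exceeds that of its surroundings is blocking, however small the jump. So is the whole square for the Poisson equation with two opposite Neumann sides.

The obstruction need not be visible along any single line. Take $4\times4$ cells with Dirichlet conditions, and let $a=1$ except for smaller values in the cells $(1,2)$, $(2,4)$, $(4,3)$, $(3,1)$. No row or column of cells contains a rise of $a$ followed by a fall, yet the four central cells form a blocking set.

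*A mesh on which fill-in gains no order.* Discretize the Dirichlet Poisson problem with vertical step $h$ and horizontal steps alternately $h$ and $h/10$. Then $a_{ii}=12.1$, and the indicator $w$ of the two ends of a short edge has $w^tAw=4.2$. Theorem 3 applies with $m\ge ch^{-2}$. Hence $\kappa\ge ch^{-2}$ for every admissible factorization, whatever the ordering and the fill pattern.

All these lower bounds concern condition numbers and rest on (1.2). They do not apply to Strategies no 1 and 2 of [18] when these violate (1.2). For isotropic problems with a blocking set and range $r\ge2$, we have shown only that $\kappa_r^*$ lies between $ch^{-1}$ and $Ch^{-3/2}$.

**Appendix.** Let $K$ be a square of $L\times L$ nodes. Write $\mathcal E(v)$ for the sum of $|v_i-v_j|^2$ over the mesh edges of $K$, and $K_j$ for the concentric square of side $jL/8$. For $j=1,2,3$, let $\varphi_j$ be a cutoff with values in $[0,1]$ and differences $O(1/L)$, equal to 1 on $K_{2j}$ and to 0 outside $K_{2j+1}$. Products of vectors are taken componentwise.

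The vector $w$ below replaces, for an arbitrary ordering, the Fourier modes responsible for the largest eigenvalue in the lexicographic case [7]. Functions of a stream function are familiar test functions in advection–diffusion problems; see [5].

LEMMA 1. *Let $F=(f_{ij})$ be strictly upper triangular in some ordering and of range $r$. Assume $0\le f_{ij}\le C_0$, and $f_{ij}+f_{ji}\ge c_0$ on mesh edges. Put*

$$(\mathcal Lv)_i=\sum_jf_{ij}(v_i-v_j),\qquad\sigma=(F-F^t)e.$$

*There are positive constants $\varepsilon,c,C$, depending only on $r,c_0,C_0$, with the following property. If $L\ge C$ and $\sum_K|\sigma_i|\le\varepsilon L$, then some complex vector $w$, supported in $K_5$, satisfies*

*(a) $\|w\|_\infty\le1$ and $\mathcal E(w)\le CL$;*

*(b) $|v^t\mathcal Lw|\le C\big(\sqrt{L\mathcal E(v)}+L\|v\|_\infty\big)$ for all $v$;*

*(c) $\mathcal E(z)\ge cL$ whenever $\|z-w\|\le cL$.*

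*Proof.* Regard $f_{ij}$ as a flow from $i$ to $j$, and take $\varepsilon\le1$. With $\Gamma(a,b)_i=\sum_jf_{ij}(a_i-a_j)(b_i-b_j)$, we have

$$\mathcal L(ab)=a\mathcal Lb+b\mathcal La-\Gamma(a,b). \tag{A.1}$$

Only $O(L)$ arcs cross the boundary of $K$. Hence, for bounded $v$,

$$\sum_K(\mathcal Lv)_i=\sum_K\sigma_iv_i+O(L)=O(L). \tag{A.2}$$

*Step 1: a conserved flow.* Let $m_i=\max((Fe)_i,(F^te)_i)$. Set $\mu=\eta=1$ outside $K$, and

$$m_i\mu_i=\sum_kf_{ki}\mu_k,\qquad m_i\eta_i=\sum_jf_{ij}\eta_j\qquad(i\in K).$$

Triangularity determines $\mu$ and $\eta$, with values in $[0,1]$. The flow $J_{ij}=\mu_if_{ij}\eta_j$ is conserved on $K$, since inflow and outflow at $i$ both equal $m_i\mu_i\eta_i$.

On $K$ we have $|\mathcal L\eta|\le|\sigma|$. Summing $\Gamma(\eta,\eta)=2\eta\mathcal L\eta-\mathcal L(\eta^2)$ over $K$ and using (A.2) gives $\mathcal E(\eta)\le CL$. Likewise, if $\mathcal L'$ is the operator of the reversed flow, then $|\mathcal L'\mu|\le|\sigma|$ on $K$ and $\mathcal E(\mu)\le CL$.

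*Step 2: its stream function.* Route each arc of $J$ along a shortest mesh path. Let $J_\alpha(p)$ be the resulting net flow from the node $p$ to $p+e_\alpha$, where $e_1,e_2$ are the mesh directions. This flow is bounded and has zero divergence on $K$. Writing $\partial^\pm_\alpha$ for forward and backward differences, we therefore have

$$J_1=\partial_2^-\psi,\qquad J_2=-\partial_1^-\psi$$

for a real function $\psi$ with bounded differences. Define

$$\{a,b\}=\partial_2^-a\,\partial_1^+b-\partial_1^-a\,\partial_2^+b.$$

If $v$ or $b$ is supported in $K_7$, telescoping $b_j-b_i$ along the routes gives

$$\Big|\sum_{i,j}J_{ij}v_i(b_j-b_i)-\sum_pv(p)\{\psi,b\}(p)\Big|\le C\max|\nabla b|\sum|\nabla v|. \tag{A.3}$$

Here $\nabla$ denotes differences along the edges of $K$.

*Step 3: the flux is large.* Let $\chi$ be the indicator of an initial segment of the ordering which contains half the nodes of $K_2$, rounded down. Every term $f_{ij}(\chi_i-\chi_j)$ is nonnegative. So (A.2) gives

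$$\sum|\nabla\chi|=\mathcal E(\chi)\le CL.$$

A bisection of a square grid cuts a number of edges at least proportional to its side [6]. Hence the arcs inside $K_2$ from $\{\chi=1\}$ to $\{\chi=0\}$ have total $f$-weight at least $c_1L$, with $c_1$ depending only on $c_0$.

To compare with $J$, use $f_{ij}-J_{ij}\le f_{ij}(1-\mu_i)+f_{ij}(1-\eta_j)$. The flow $f_{ij}(1-\mu_i)$ vanishes on arcs starting outside $K$. Its outflow minus its inflow at $i\in K$ is

$$(Fe)_i(1-\mu_i)-(F^te)_i+m_i\mu_i\le m_i-(F^te)_i\le|\sigma_i|.$$

None of it enters $K\cap\{\chi=1\}$, so at most $\varepsilon L$ of it leaves this set. Symmetrically, at most $\varepsilon L$ of the flow $f_{ij}(1-\eta_j)$ enters $K\cap\{\chi=0\}$.

Choose $\varepsilon\le c_1/4$ and write $\varphi=\varphi_1$. Conservation of $J$, tested against $\varphi\chi$, gives

$$\sum_{i,j}J_{ij}\chi_i\big(\varphi(j)-\varphi(i)\big)=\sum_{i,j}J_{ij}\varphi(j)(\chi_i-\chi_j)\ge c_1L/2.$$

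By (A.3), for large $L$,

$$\sum\chi\{\psi,\varphi\}\ge c_1L/4. \tag{A.4}$$

*Step 4: definition of $w$ and proof of (c).* Put $\xi=L^{-1/2}$, $y=\exp(\mathrm i\xi\psi)$ and $\rho=\mu\eta$. Then $|\nabla y|\le C\xi$ and $\mathcal E(y)\le CL$. For an integer $M$ to be fixed, let

$$w=\varphi_2\,\big(1-(1-\rho)^M\big)\,y.$$

Consider the linear functional $\Phi(z)=\sum\chi\bar y\,\{z,\varphi\}$. Cauchy–Schwarz gives

$$|\Phi(z)|\le C\sqrt{\mathcal E(z)}. \tag{A.5}$$

If we first sum by parts, the terms containing $\partial_1^+\partial_2^+\varphi$ cancel. This gives

$$|\Phi(z)|\le CL^{-1}\|z\|\sqrt{\mathcal E(\chi\bar y)}\le CL^{-1/2}\|z\|. \tag{A.6}$$

Near the support of $\varphi$,

$$\operatorname{Im}\big(\bar y\,\partial_\alpha^-w\big)(p)=\big(1-(1-\rho(p-e_\alpha))^M\big)\sin\big(\xi\,\partial_\alpha^-\psi(p)\big).$$

Let $\omega(p)$ be the sum of $|\nabla\mu|+|\nabla\eta|$ over the edges within distance $r+2$ of $p$. Step 1 gives $\sum\omega\le CL^{3/2}$, and the definition of $J$ gives

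$$|\partial_\alpha^-\psi(p)|\le C\big(\rho(p-e_\alpha)+\omega(p)\big).$$

Using $\rho(1-\rho)^M\le1/M$ and $\sin t=t+O(t^3)$, we obtain

$$\Big|\operatorname{Im}\Phi(w)-\xi\sum\chi\{\psi,\varphi\}\Big|\le C\xi\big(L/M+\sqrt L\big),$$

with $C$ independent of $M$. Fix $M$ large. For large $L$, (A.4) then yields $|\Phi(w)|\ge c\sqrt L$. Now (c) follows from (A.6) applied to $z-w$, and (A.5) applied to $z$.

*Step 5: proof of (a) and (b).* Put $[v]=\sqrt{L\mathcal E(v)}+L\|v\|_\infty$. Call $a$ *tame* if $[a]\le CL$. In that case $[av]\le C[v]$ for all $v$. Call $a$ *slow* if it is tame and $|v^t\mathcal La|\le C[v]$ for all $v$ supported in $K_7$.

For tame $a,b$ we have $\sum_{K_7}|\Gamma(a,b)|\le CL$. By (A.1), sums and products of a bounded number of slow functions are therefore slow. Constants, $\varphi_2$ and $\eta$ are slow, since they are tame and their images under $\mathcal L$ have $\ell^1$-norm $O(L)$ on $K$. So is $\mu$, because

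$$v^t\mathcal L\mu=-v^t\mathcal L'\mu+\sum_{i,j}f_{ij}(v_i-v_j)(\mu_i-\mu_j).$$

Hence $\rho$ is slow.

We claim that $\rho y$ is slow. The function $y$ is tame, and

$$\rho_i(\mathcal Ly)_i=\sum_jJ_{ij}(y_i-y_j)+\mu_i\Gamma(\eta,y)_i.$$

Also $\xi\sum|\nabla v|\le C[v]$. In view of (A.1) and (A.3), it suffices to bound $|\sum v\{\psi,y\}|$ by $C[v]$. Taylor's formula gives

$$\{\psi,y\}=\mathrm i\xi y\{\psi,\psi\}+O(\xi^2),$$

and the remainder contributes $O(L\|v\|_\infty)$. With $d(p)=\psi(p+e_1+e_2)-\psi(p)$, expansion of the squares shows that

$$2\{\psi,\psi\}=\partial_1^-\big(d^2-(\partial_1^+\psi)^2\big)-\partial_2^-\big(d^2-(\partial_2^+\psi)^2\big).$$

Both expressions in parentheses are bounded. Summation by parts therefore bounds the main term by $C\xi\sum|\nabla(vy)|\le C[vy]\le C[v]$. This proves the claim.

It follows that $w=\varphi_2\,(\rho y)\sum_{k<M}(1-\rho)^k$ is slow. Since $|w|\le1$, this gives (a). Finally, $\mathcal Lw$ is supported in $K_6$, so $v^t\mathcal Lw=(\varphi_3v)^t\mathcal Lw$ for every $v$. This gives (b). □
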